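# The Sharp Restricted Isometry Exponent of Early-Stopped L2Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far early-stopped L2Boosting, or matching pursuit, falls short of the LASSO in sparse regression under restricted isometry. For a small RIP constant $\delta$, sparsity $s\ge e^{C/\delta}$, noise level $\lambda$ and large signal-to-noise ratio $R$, its worst-case squared error is $s\lambda^2R^{\Theta(\delta/\log(1/\delta))}$, against $s\lambda^2$ for the LASSO. A simple stopping rule attains the upper bound. The lower bound holds under Gaussian noise, at every iteration, for designs whose entire Gram spectrum lies in $[1-\delta,1+\delta]$. Hence no fixed RIP constant, however small, makes the algorithm rate-optimal. Without noise, we show that its worst-case convergence is polynomial, with exponent of order $\log(1/\delta)/\delta$.

## I. Introduction

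Sparse regression asks for an estimate of a vector $\beta_\star\in\mathbb R^p$ with at most $s$ nonzero entries, given
$$y=X\beta_\star+\xi\in\mathbb R^n .$$
The columns $x_1,\dots,x_p$ of $X$ have unit norm. Componentwise L2Boosting [1], [2] starts from $\beta_0=0$ and repeatedly fits the residual with the best single column:
$$g_m=X^T(y-X\beta_m),\qquad i_m\in\arg\max_i|g_m(i)|,\qquad \beta_{m+1}=\beta_m+g_m(i_m)\,\mathbf e_{i_m}.\tag{1}$$
Ties may be broken arbitrarily. The same iteration is known as matching pursuit [3], as the pure greedy algorithm, and as greedy coordinate descent. Its only regularization is the choice of when to stop.

Boosting is often used as a substitute for the LASSO, whose behavior is well understood under the following condition.

**Definition 1** (Restricted isometry property). We write $X\in\mathrm{RIP}(\delta,k)$ if $(1-\delta)\|h\|^2\le\|Xh\|^2\le(1+\delta)\|h\|^2$ whenever $\|h\|_0\le k$.

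If $X\in\mathrm{RIP}(\delta,2s)$ for a small constant $\delta$ and $\lambda\ge4\|X^T\xi\|_\infty$, the LASSO has squared error $O(s\lambda^2)$ [4]. Under Gaussian noise this is essentially the minimax rate [5]. The known rates for (1) under sparse eigenvalue conditions are polynomially slower [6]. This leaves a basic question:

> *If the design is close enough to orthonormal, does optimally stopped boosting attain the rate of the LASSO? If not, how much does it lose?*

We show that a polynomial loss can occur for every $\delta>0$, and we determine the order of its exponent.

**Theorem 2** (Early-stopped L2Boosting). There are universal constants $c,C,\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$ and
$$\alpha:=\frac{\delta}{\log(1/\delta)} .$$

- *(Sufficiency)* Let $\|\beta_\star\|_0\le s$. Let $\lambda>0$ and $R\ge1$ satisfy $\lambda\ge4\|X^T\xi\|_\infty$ and $\|\beta_\star\|\le R\sqrt s\,\lambda$. If $X\in\mathrm{RIP}(\delta,k)$ with $k\ge CsR^{C\alpha}$, then the first iterate with $\|g_m\|_\infty\le\lambda$ satisfies
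$$\|\beta_m-\beta_\star\|^2\le Cs\lambda^2R^{C\alpha}.\tag{2}$$

- *(Necessity)* Let $s\ge e^{C/\delta}$, $R^{c\alpha}\ge\log s$, $n\ge40sR$ and $\sigma>0$. There exist $p\le n$, a design $X\in\mathrm{RIP}(\delta,p)$ with unit columns, and an $s$-sparse $\beta_\star$ with $\|\beta_\star\|=R\sqrt s\,\lambda$, where $\lambda=8\sigma\sqrt{\log p}$, with the following property. For $\xi\sim\mathcal N(0,\sigma^2I)$, with probability at least $1-3/p$, we have $\lambda\ge4\|X^T\xi\|_\infty$ and
$$\inf_{m\ge0}\|\beta_m-\beta_\star\|^2\ \ge\ \tfrac14\sigma^2p\ \ge\ s\lambda^2R^{c\alpha}.\tag{3}$$

**Remark 3** (Rates). Fix $\delta$ and $s\ge e^{C/\delta}$, and take the usual scaling $\sigma^2=1/n$, $\|\beta_\star\|\le1$, $p\le n$. Theorem 2 gives the worst-case rate $n^{-1+\Theta(\alpha)}$ over $\mathrm{RIP}(\delta,p)$; for the lower bound, choose $R^2=n/(64s\log n)$. The LASSO attains $O(\log n/n)$ on the same designs.

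**Remark 4** (Stopping rules). The bound (3) covers every stopping rule, including one that knows $\beta_\star$. On these instances the best boosting iterate has error of the same order as least squares on all $p$ variables.

### A. Extension to noiseless matching pursuit

Luo, Spindler and Kück [6] conjectured that the noiseless convergence of (1) becomes close to exponential as the smallest sparse eigenvalue tends to one. We confirm this under two-sided restricted isometry and find the order of the exponent.

**Theorem 5** (Noiseless convergence). Let $\xi=0$ and $0<\delta\le\delta_0$.

- *(Sufficiency)* If $\|\beta_\star\|_0\le s$, $m\ge Cs$ and $X\in\mathrm{RIP}(\delta,s+m)$, then
$$\|\beta_m-\beta_\star\|\le C\,(1+\delta m/s)^{-c/\alpha}\,\|\beta_\star\| .$$

- *(Necessity)* For every $s\ge e^{C/\delta}$ and every $m$, there exist $X\in\mathrm{RIP}(\delta,p)$ and an $s$-sparse $\beta_\star\ne0$ with
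$$\|\beta_m-\beta_\star\|\ge(2+m/s)^{-C/\alpha}\,\|\beta_\star\| .$$

### B. Organization

Section II reviews earlier results and explains the main difficulty. Section III proves the upper bounds. Section IV derives the lower bounds from a deterministic construction, Proposition 10, which is proved in Section V. Section VI concludes.

### Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $K=X^TX-I$ and $h=\beta_\star-\beta$, so that $g=(I+K)h+X^T\xi$. A *step on coordinate $i$* replaces $h_i$ by $h_i-g_i$ and lowers the squared residual norm by $g_i^2$. Constants hidden in $O(\cdot)$ and $\lesssim$ are universal. We always take $\delta_0\le1/100$.

## II. Prior Work and Obstructions

For general dictionaries, matching pursuit converges at a slow polynomial rate [7], whose exponent was determined by Klusowski and Siegel [8]. Bühlmann [9] used bounds of this type to prove that L2Boosting is consistent in high dimensions. Su, Li and Liu [10] obtain the minimax rate over $\ell_1$ balls for a boosting flow, assuming that the $\ell_1$ norm of the stopped iterate is controlled. None of these results exploits exact sparsity.

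At the other extreme, incoherence conditions ensure that only true variables are selected, and noiseless convergence is then exponential [11], [12]. In terms of RIP, this route needs $\delta\lesssim1/\sqrt s$. A constant $\delta$ suffices for *orthogonal* matching pursuit [13], which refits all selected variables after each step. Vogt [14] showed that (1) can fail under the restricted nullspace property, which is much weaker than RIP with a small constant.

The closest work is that of Luo, Spindler and Kück [6]. They introduced the idea of counting how often (1) revisits a variable, which we also use. Under sparse eigenvalue conditions they bound the noiseless squared error by essentially $(s/(s+m))^{\zeta}$. Their tabulated exponent is $\zeta=1.19$ even in the orthonormal limit, which gives the statistical rate $(s\log p/n)^{0.54}$. To our knowledge, no lower bound was previously known for small $\delta$.

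### A. Why one isometry estimate is not enough

Suppose that $\xi=0$, that the error is supported on $\bar s$ coordinates, and that $\|g\|_\infty=\Lambda$. By RIP, only $O(\delta^2\bar s)$ other variables have correlation comparable to $\Lambda$. This estimate concerns a single iteration. Over many iterations, the correlation of an unused variable runs through the partial sums of a series, and the variable is selected if any one partial sum is large.

Maximal partial sums are not controlled by the operator norm. The classical example is the discrete Hilbert kernel. It underlies Menshov's divergent orthogonal series [15] and the unboundedness of triangular truncation [16]. Oswald [17] used the same phenomenon in a worst-case analysis of successive over-relaxation. Our counterexample uses this kernel too.

### B. What the greedy rule adds

The greedy rule limits the effect of these brief spikes in correlation. In Section III we compare the decrease in loss over a short window with the correlations at its start. The two differ by a nonnegative defect of relative size $O(\delta)$, and each variable selected because of a spike consumes a fixed part of that defect.

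To attain this bound, a counterexample must force the order of selection, and it must make the wrongly selected variables cause further wrong selections. Section V does this with a finite gadget that writes two smaller copies of its own error vector into unused variables and then vanishes.

## III. Boosting Recovery Guarantees

Write $\Gamma_m=\|g_m\|_\infty$ and $\lambda_\xi=\|X^T\xi\|_\infty$, and let
$$T_m=\operatorname{supp}(\beta_\star)\cup\{i_0,\dots,i_{m-1}\}.$$
The main estimate says that $T_m$ grows by only a factor $1+O(\delta)$ while $\Gamma_m$ falls by a factor $\sqrt\delta$.

**Proposition 6** (One phase). Let $X\in\mathrm{RIP}(\delta,k)$ and $m'<m''$. Suppose that $|T_{m''}|\le k$, that $\Gamma_{m'}\le\Lambda$, and that
$$\Gamma_m>\max\{\sqrt\delta\,\Lambda,\,4\lambda_\xi\}\qquad\text{for }m'\le m<m'' .$$
Then, for a universal constant $C_1\ge1$,
$$m''-m'\le C_1|T_{m''}|,\qquad |T_{m''}\setminus T_{m'}|\le C_1\delta\,|T_{m''}| .$$

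For the proof, put $T=T_{m''}$ and $\bar s=|T|$. We restrict all vectors and $K$ to $T$, so that $\|K\|\le\delta$.

Set $\Lambda_j=(1-\delta)^j\Lambda$. Let $t_j$ be the first $m\ge m'$ with $\Gamma_m\le\Lambda_j$, capped at $m''$. Window $j$ is $[t_j,t_{j+1})$. It contains $n_j\ge0$ steps, which select a set $U_j$ with $|U_j|\le n_j$. All sums over $j$ range over the indices with $t_j<m''$. For these indices,
$$\Lambda_j\ge\Gamma_{t_j}>\max\{\sqrt\delta\,\Lambda,\,4\lambda_\xi\}.\tag{4}$$
We will use the geometric sums
$$\sum_j\Lambda_j^2\le\frac{\Lambda^2}{\delta},\qquad \sum_{j:\Lambda_j\ge a}\Lambda_j^{-2}\le\frac1{\delta a^2}\quad(a>0).\tag{5}$$

Let $\hat\beta$ be the least-squares estimate on $T$, and define
$$u_j=\hat\beta-\beta_{t_j},\qquad E_j=u_j^T(I+K)u_j .$$
Then $g_{t_j}=(I+K)u_j$. Hence $\|u_j\|^2\lesssim\bar s\Lambda_j^2$ and $E_j\lesssim\|u_j\|^2$. Every step in window $j$ lowers the loss by more than $\Lambda_{j+1}^2$, so
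$$n_j\Lambda_{j+1}^2\le E_j-E_{j+1}.\tag{6}$$

**Lemma 7** (Window defect). Let $\bar g$ be the restriction of $g_{t_j}$ to $U_j$, and let $\Delta=u_j-u_{j+1}$. At most $4\delta n_j$ coordinates $i\in U_j$ have $|\bar g_i|\le\Lambda_j/2$. Moreover, $\|\bar g-\Delta\|^2\le4\delta n_j\Lambda_j^2$.

*Proof.* The vector $\Delta$ is supported on $U_j$. Therefore
$$E_j-E_{j+1}\le2\langle\bar g,\Delta\rangle-(1-\delta)\|\Delta\|^2=\frac{\|\bar g\|^2-\|\bar g-(1-\delta)\Delta\|^2}{1-\delta}.$$
Combining this with (6) and $(1-\delta)^3\ge1-3\delta$ gives
$$\bigl(n_j\Lambda_j^2-\|\bar g\|^2\bigr)+\|\bar g-(1-\delta)\Delta\|^2\le3\delta n_j\Lambda_j^2 .$$
The first term is at least $\sum_{i\in U_j}(\Lambda_j^2-\bar g_i^2)$, a sum of nonnegative terms. Each coordinate with $|\bar g_i|\le\Lambda_j/2$ contributes at least $\frac34\Lambda_j^2$, which proves the count. Finally,
$$(1-\delta)\|\bar g-\Delta\|\le\|\bar g-(1-\delta)\Delta\|+\delta\|\bar g\|\le(\sqrt{3\delta}+\delta)\sqrt{n_j}\,\Lambda_j ,$$
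and $\delta\le1/100$ gives the second claim. ∎

The next lemma improves the trivial estimate by a factor $\log(1/\delta)$. The gain comes from the fact that a selected coordinate typically keeps only a $\sqrt\delta$ fraction of its size.

**Lemma 8** (Weighted error). $\sum_j\|u_j\|^2/\Lambda_j^2\lesssim\bar s/\delta$.

*Proof.* On $U_j$ we have $u_{j+1}=(\bar g-\Delta)-Ku_j$. Lemma 7, (5) and (6) give
$$\sum_j\|(u_{j+1})_{U_j}\|^2\le8\delta\sum_jn_j\Lambda_j^2+2\delta^2\sum_j\|u_j\|^2\lesssim\delta\bar s\Lambda^2.\tag{7}$$

Fix $j$. A coordinate selected in an earlier window still has the value it had at the end of the last such window. By (7), these coordinates contribute $O(\delta\bar s\Lambda^2)$ to $\|u_j\|^2$.

Every other coordinate has $u_j(i)=u_0(i)$. If $|u_0(i)|>2\Lambda_j$, then $|g_{t_j}(i)|\le\Lambda_j$ forces $|(Ku_j)(i)|\ge|u_j(i)|/2$. Such coordinates contribute at most $4\delta^2\|u_j\|^2$, which can be absorbed. Thus
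$$\|u_j\|^2\lesssim\delta\bar s\Lambda^2+\sum_{i\in T}u_0(i)^2\,\mathbf 1\{|u_0(i)|\le2\Lambda_j\}.$$
Divide by $\Lambda_j^2$ and sum over $j$. Apply (5) with $a=\sqrt\delta\,\Lambda$ to the first term, and with $a=|u_0(i)|/2$ to each nonzero summand of the second. ∎

*Proof of Proposition 6.* By (6), summation by parts and Lemma 8,
$$m''-m'=\sum_jn_j\le\frac{E_0}{\Lambda^2}+\sum_jE_j\bigl(\Lambda_{j+1}^{-2}-\Lambda_j^{-2}\bigr)\lesssim\bar s+\delta\sum_j\frac{\|u_j\|^2}{\Lambda_j^2}\lesssim\bar s .$$

Now consider the coordinates outside $T_{m'}$ that are first selected in window $j$. At most $4\delta n_j$ of them have $|g_{t_j}(i)|\le\Lambda_j/2$. For the others, the error $h=\beta_\star-\beta_{t_j}$ has $h_i=0$, so (4) gives $|(Kh)_i|>\Lambda_j/4$. Since $h=u_j-(I+K)^{-1}X_T^T\xi$, their number is at most
$$\frac{16\delta^2\|h\|^2}{\Lambda_j^2}\lesssim\delta^2\,\frac{\|u_j\|^2+\bar s\lambda_\xi^2}{\Lambda_j^2}.$$
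Sum over $j$ using Lemma 8, (4) and (5). The total over both kinds of coordinates is $O(\delta\bar s)$. ∎

### A. Verification with noise

*Proof of sufficiency in Theorem 2.* Let $\hat m$ be the stopping time. It is finite because each earlier step lowers the loss by more than $\lambda^2$. Let $\bar m$ be the largest $m\le\hat m$ with $|T_m|\le k$. We claim that
$$|T_{\bar m}|\le3sR^{4C_1\alpha}.\tag{8}$$

This is clear if $\bar m<s$. Otherwise, let $P$ project onto the span of the columns in $T_s$. Then
$$\sum_{m<s}\Gamma_m^2\le\|Py\|^2\le\Bigl(\sqrt{1+\delta}\,\|\beta_\star\|+\sqrt{\tfrac{2s}{1-\delta}}\,\lambda_\xi\Bigr)^2\le s\Lambda^2,\qquad\Lambda:=2R\lambda .$$
Let $\tau_l$ be the first $m$ with $\Gamma_m\le\delta^{l/2}\Lambda$, capped at $\bar m$. The last display shows that $\tau_0<s$.

Proposition 6 applies to every nonempty interval $[\tau_l,\tau_{l+1})$. For $\delta\le1/(2C_1)$ it gives
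$$|T_{\tau_l}|\le2s\,e^{2C_1\delta l},\qquad\tau_{l+1}-\tau_l\le C_1|T_{\tau_{l+1}}|.\tag{9}$$
Since $\Gamma_m>\lambda$ for $m<\bar m$, we have $\tau_l=\bar m$ for $l=\lceil2\log(2R)/\log(1/\delta)\rceil$. This proves (8) when $\delta_0$ is small.

If $C$ is large, (8) gives $|T_{\bar m}|<k$, and hence $\bar m=\hat m$. The error at that time is supported on $T_{\hat m}$, so
$$(1-\delta)\|\beta_{\hat m}-\beta_\star\|\le\sqrt{|T_{\hat m}|}\,(\lambda+\lambda_\xi).$$
Together with (8), this proves (2). ∎

### B. Verification without noise

*Proof of sufficiency in Theorem 5.* If the correlations vanish before step $m$, recovery is exact. Otherwise, repeat the preceding argument with $\bar m=m$ and $\Lambda=2\|\beta_\star\|/\sqrt s$. Let $l$ be the largest index with $\tau_l<m$, and put $x=2C_1\delta\le1$. By (9),
$$m\le s+2C_1s\sum_{i=1}^{l+1}e^{xi}.$$
Thus $m\ge Cs$ forces $l\ge1$, and
$$1+\delta m/s\le1+4\bigl(e^{x(l+1)}-1\bigr)\le e^{8xl}.$$
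The residual norm is nonincreasing, so RIP and (9) give
$$\|\beta_m-\beta_\star\|\lesssim\sqrt{|T_{\tau_l}|}\;\Gamma_{\tau_l}\lesssim e^{C_1\delta l}\delta^{l/2}\|\beta_\star\|\le\delta^{l/4}\|\beta_\star\| .$$
Substituting $l\ge\log(1+\delta m/s)/(16C_1\delta)$ completes the proof. ∎

## IV. Necessity by Counterexamples

Our examples contain many identical parts whose steps may interleave. We therefore specify the run by a partial order.

**Definition 9** (Schedule). A *schedule* is a finite partially ordered set of steps, each labelled by a coordinate, such that incomparable steps have orthogonal columns. A *partial run* starts from $\beta=0$ and executes an initial segment of a linear extension. A coordinate is *available* if it labels a minimal unexecuted step.

Swapping adjacent steps with orthogonal columns changes neither step size. Hence the size of each step does not depend on the linear extension.

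**Proposition 10** (Self-replicating instance). For every sufficiently large integer $w$, there exist $\mu\in[w^{-21w},w^{-2}]$ and an integer $s_1\in[9^w,e^{3w}]$ with the following property. For all integers $n_0,L\ge1$, there are a symmetric $p\times p$ matrix $K$ with zero diagonal, a vector $\beta_\star$ and a schedule that satisfy the following when $X^TX=I+K$ and $\xi=0$.

1. We have $\|K\|=O(1/w)$, and every row of $K$ has $\ell_1$ norm $O(1)$. Also $\|\beta_\star\|_0=n_0s_1$, $\|\beta_\star\|_\infty\le2$, and $n_0s_12^L\le p\le40n_0s_12^L$.
2. After any incomplete partial run, every unavailable coordinate satisfies $|g_i|\le\|g\|_\infty-\mu^{L+1}$. Each coordinate labels at most $20w+2$ steps.
3. Every complete run ends with $h=0$. There is an $m_1$ such that the first $m_1$ steps form the same set in every run and include a step on every coordinate. At time $m_1$ we have $\|h\|_0\ge p/80$. From then on, every nonzero entry of $h$ has magnitude at least $\mu^L$.
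4. For $1\le q<L$, every complete run reaches a state with $\|h\|\ge\mu^q\|\beta_\star\|$ after at least $n_0s_12^q/18$ steps.

By property 2, noiseless boosting follows the schedule under every tie-breaking rule.

Given $\delta$, choose $w=\lceil C_0/\delta\rceil$, with $C_0$ large enough that $\|K\|\le\delta$. Then $\log(1/\mu)\lesssim1/\alpha$. For $s\ge e^{C/\delta}\ge s_1$, take $n_0=\lfloor s/s_1\rfloor$, so that $s/2\le n_0s_1\le s$. Let $X$ be $(I+K)^{1/2}$, padded with zero rows. It has unit columns and lies in $\mathrm{RIP}(\delta,p)$.

*Proof of necessity in Theorem 5.* Let $q\ge1$ be minimal with $s2^q/36\ge m$, and take $L=q+1$. The residual norm is nonincreasing, so property 4 gives $\|\beta_m-\beta_\star\|\ge\frac12\mu^q\|\beta_\star\|$. The claim follows from $2^q\le(2+m/s)^8$ and $\log(1/\mu)\lesssim1/\alpha$. ∎

*Proof of necessity in Theorem 2.* Take
$$L=\Bigl\lfloor\frac{\log R}{2\log(1/\mu)}\Bigr\rfloor,\qquad Y=R^{c\alpha}\ge\log s\ge100 .$$
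If $c$ is small, then $2^L\ge Y^4/2$. In particular, $L\ge3$ and $sY^4/4\le p\le40sR\le n$.

The algorithm is scale-equivariant. We may therefore keep $\beta_\star$ as in Proposition 10 and define $\sigma$ by $\|\beta_\star\|=R\sqrt s\,\lambda$. Then
$$\sigma\le\lambda\le2/R\le2\mu^{L+3}.\tag{10}$$

*Step 1: the noisy run follows the schedule.* Along a fixed partial run, the residual is $\Pi y$, where $\Pi$ is a product of the projections $I-x_ix_i^T$. The iterate is therefore the sum of the noiseless iterate and the iterate for the data $\xi$.

Each step of the latter has the form $\langle x_i,\Pi\xi\rangle$, a centered Gaussian of variance at most $\sigma^2$. The schedule has at most $p^2$ steps. With probability at least $1-2/p-2p^{-30}$, all these step sizes are at most $\lambda$ in magnitude and $\|X^T\xi\|_\infty\le\lambda/4$.

On this event, properties 1 and 2 show that noise changes each correlation, after any partial run, by $O(w\lambda)<\mu^{L+1}/2$. By induction, (1) selects an available coordinate until the schedule is complete.

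*Step 2: the noise is almost fully fitted by time $m_1$.* Let $\xi_X$ be the projection of $\xi$ onto the column span of $X$. Let $\Pi_\ast$ be the deterministic product of the first $m_1$ scheduled projections.

Consider the first step on coordinate $i$ in the run on $\xi$. Its size is $\langle x_i,\xi\rangle$ minus a linear combination of the $\langle x_{i'},\xi\rangle$ with $i'\ne i$. Its variance is therefore at least $(1-\delta)\sigma^2$. Each step lowers the squared residual norm by its square, so
$$\mathbb E\|\Pi_\ast\xi_X\|^2\le p\sigma^2-(1-\delta)p\sigma^2=\delta p\sigma^2 .$$
By Gaussian concentration, with probability $1-e^{-\Omega(p)}$,
$$\|\Pi_\ast\xi_X\|\le\tfrac14\sigma\sqrt p,\qquad0.9\,\sigma\sqrt p\le\|\xi_X\|\le2\sigma\sqrt p.\tag{11}$$
The total failure probability in Steps 1 and 2 is at most $3/p$.

*Step 3: every iterate is inaccurate.* Let $\Pi_m$ be the product of the first $m$ projections actually used. Define $h_m^0$ by $Xh_m^0=\Pi_mX\beta_\star$. This is the noiseless error along the schedule, and it is zero afterwards. We have
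$$X(\beta_\star-\beta_m)=Xh^0_m+\Pi_m\xi_X-\xi_X .\tag{12}$$

For $m\le m_1$, property 3 and (10) give $\|Xh_m^0\|\ge\|Xh^0_{m_1}\|\ge5\sigma\sqrt p$. By (11), the vector (12) has norm at least $\sigma\sqrt p$.

For $m\ge m_1$, every nonzero entry of $h_m^0$ has magnitude at least $\mu^L\ge4\|X^T\xi\|_\infty$. Hence $\|Xh_m^0\|^2\ge2\langle h_m^0,X^T\xi\rangle$, which is equivalent to $\|Xh_m^0-\xi_X\|\ge\|\xi_X\|$. Also $\|\Pi_m\xi_X\|\le\|\Pi_\ast\xi_X\|$. By (11), the vector (12) has norm at least $0.65\,\sigma\sqrt p$.

In both cases $\|\beta_m-\beta_\star\|^2\ge\sigma^2p/4$. Finally,
$$\frac{\sigma^2p}{4}=\frac{\lambda^2p}{256\log p}\ge\frac{s\lambda^2Y^4}{1024(\log s+4\log Y)}\ge s\lambda^2Y ,$$
which proves (3). ∎

## V. Proof of Proposition 10

We call an entry of $K$ a *coupling*. The core of a gadget is a path of coordinates with equal errors and small negative couplings. A step on one path coordinate raises the correlation of the next, so the algorithm sweeps the path in order.

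During a sweep, a Hilbert kernel briefly lifts some unused variables above the selection threshold. Each is selected twice and is left with a small prescribed error. After $20w$ sweeps, these errors form two new gadgets.

Throughout, $w$ is large compared with all implicit constants. Set
$$\varepsilon=\frac1w,\quad M=3^w,\quad N=10M^2,\quad Q=20w,\quad b=10\varepsilon,\quad\gamma=20\varepsilon,\quad G=1+\varepsilon^3,$$
$$\theta=2G^2\varepsilon,\qquad\rho=\frac{b+\theta}{1-b+\theta}\in[\varepsilon,13\varepsilon],\qquad\mu=\rho^{Q+3}.$$

### A. A trigger with small operator norm

**Lemma 11** (Trigger). There is a sequence $(D_k)_{k\in\mathbb Z}$ supported on $[1-M,2M+2]$ with the following properties.

(a) We have $\sum_kD_k=0$, $\sum_k|D_k|\le2G$, $\sum_{k=1}^{M+1}D_k=G$, and $D_1=D_{M+2}=0$.

(b) Convolution with $D$ has norm $O(\varepsilon)$ on $\ell_2(\mathbb Z)$.

(c) Let $\Psi$ linearly interpolate the values $\Psi(k)=\gamma-\sum_{k'\le k}D_{k'}$. Then $0\le\Psi\le G$, $\Psi(0)=G$ and $\Psi(M+1)=0$. Moreover,
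$$\Psi(z)\le G-10\varepsilon^3\ \text{ if }z\le-\varepsilon\text{ or }z\ge M+1,\qquad\Psi(z)\ge10\varepsilon^3\ \text{ if }0\le z\le M+1-\varepsilon .$$

*Proof.* Let $J=\sum_{l=1}^M1/l\in[w,2w]$. Put $d_k=1/(J(k-1))$ if $1\le|k-1|\le M$, and $d_k=0$ otherwise. Define
$$D_k=(G-\gamma)d_k-\gamma d_{k-M-1}.$$
Part (a) follows directly. The Fourier transform of $d$ has modulus $\frac2J\bigl|\sum_{l\le M}\sin(lz)/l\bigr|$. These partial sums are uniformly bounded, which gives (b).

For (c), let $f$ interpolate $f(k)=-\sum_{k'\le k}d_{k'}$. It rises from $0$ at $-M$ to $1$ on $[0,1]$ and returns to $0$ at $M+1$. It satisfies $f(z)\le1-\varepsilon/J$ for $z\le-\varepsilon$. The claims follow from
$$\Psi(z)=(G-\gamma)f(z)+\gamma\bigl(1-f(z-M-1)\bigr)$$
and $\gamma\varepsilon/J\ge10\varepsilon^3$. ∎

### B. The design

**Gadgets.** Define $\pi_r=(\rho^r-\rho^Q)/(1-\rho)$, so that $\pi_r-\pi_{r+1}=\rho^r$ and $\pi_Q=0$. Define levels $\ell_j=\rho^j$ for $0\le j<Q$, and $\ell_Q=\rho^{Q+2}$. A gadget consists of the following coordinates, with a vector $v$ of initial values.

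- A *path* $t=1,\dots,wN$, with $v_t=\pi_0$. Coordinate $t$ lies in *block* $k(t)=\lceil t/w\rceil$.
- A *source* $S_j$ for each $0\le j\le Q$. Its size is $z_j=N/10$ for $j\le Q-2$, and $z_j=wN$ otherwise. Its values form a vector $\psi_j$ with entries equally spaced from $\ell_j/2$ down to $\ell_j/3$.
- An *eraser* $S_j'$ for each source, of the same size, with values $\psi_j/2$.
- *Padding* coordinates, with value $0$.

The sources contain at most $4wN$ coordinates in total. Thus $s_1:=\|v\|_0\in[wN,9wN]$.

**Slots.** Arrange the coordinates of a gadget in $Q$ *layers* $r=0,\dots,Q-1$. Each layer has one slot at every *position* $a\in\{M,\dots,N-2M-2\}$, and hence at least $N/2$ slots.

Put path coordinate $t$ in layer $(t-1)\bmod2w$, at position $M+\lfloor(t-1)/(2w)\rfloor$, and give it the sign $\omega_t=(-1)^t$. Put the sources in the next $8w$ layers and the erasers in the $8w$ layers after those. Fill the remaining slots with padding. All coordinates off the path have sign $\omega_i=1$.

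**Generations.** Take $n_0$ complete binary trees of gadgets, with generations $0,\dots,L$. Delete the padding of the roots. Set $\beta_\star=v$ on each root and $\beta_\star=0$ elsewhere. The gadgets of generation $L$ have no internal couplings, and for them $v$ is read as $0$ in all formulas below.

Fix a gadget of an earlier generation, with offspring $V^+$ and $V^-$. We define its couplings, proceeding from the leaves towards the roots. All unlisted couplings are zero.

**Path couplings.** For $i\in V^\pm$ at position $a$, set
$$K_{t,t+1}=-b,\qquad K_{i,t}=\omega_i\,\varepsilon\,D_{k(t)-a}.\tag{13}$$

**Source couplings.** While it is intact, source $j$ will add a vector $\phi_j$ to the correlations of the path and the offspring. Let
$$\theta_t=2G\varepsilon\sum_{a:\ 1\le k(t)-a\le M+1}D_{k(t)-a},$$
where $a$ ranges over positions. For $0\le r<Q$, define $e_r$ on the path and the offspring by
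$$\begin{aligned}e_r(t)&=-\pi_{r+1}+b\,\pi_{r+1}\mathbf 1\{t>1\}+b\,\pi_r\mathbf 1\{t<wN\}+\theta_t\rho^r,\\ e_r(i)&=\omega_i\gamma\rho^r\,\mathbf 1\{i\text{ is in layer }r\}.\end{aligned}\tag{14}$$
Set $e_Q=0$ and $\phi_r=e_r-e_{r+1}$.

The last source writes the new gadgets. Let $\phi_Q$ vanish on the path, and set
$$\phi_Q(i)=\mp\mu\Bigl(v_i+\sum_{i'}K_{ii'}v_{i'}\Bigr)\qquad(i\in V^\pm),\tag{15}$$
where $i'$ ranges over the earlier layers of the same offspring.

Finally, set
$$K_{\cdot,S_j}=\frac{\phi_j\psi_j^T}{\|\psi_j\|^2},\qquad K_{S_j,S_j'}=\chi_j\frac{\psi_j\psi_j^T}{\|\psi_j\|^2},\qquad\chi_j=-\frac{2\langle\phi_j,h^{(j)}\rangle}{\|\psi_j\|^2}.\tag{16}$$
Here the dot ranges over the path and the offspring. The vector $h^{(j)}$ equals $\pi_{\min(j+1,Q)}$ on the path, $\pm\mu v$ on the layers $r\le j$ of $V^\pm$, and zero on the remaining layers.

No two coordinates in the same layer of a gadget are coupled.

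**Lemma 12** (Coupling bounds). We have $\|K\|=O(\varepsilon)$, and every row of $K$ has $\ell_1$ norm $O(1)$. Every entry in (16) is $O(1/N)$. The row of a source or eraser coordinate has $\ell_1$ norm $O(\varepsilon)$ once its couplings to the parent gadget are omitted.

*Proof.* Call $t$ *interior* if $2M+1\le k(t)\le N-2M-1$. For interior $t$ we have $\theta_t=\theta$, and the definition of $\rho$ gives
$$e_r(t)=\frac{(1-2b)\rho^Q}{1-\rho}\qquad\text{for every }r<Q .$$
Hence, for $j\le Q-2$, the vector $\phi_j$ is supported on two layers of each offspring and on the $O(wM)$ non-interior path coordinates. For all $j$ we obtain
$$\|\phi_j\|_\infty=O(\varepsilon\ell_j),\qquad\|\phi_j\|_0=O(z_j),\qquad|\chi_j|=O(\varepsilon^2).\tag{17}$$
The last bound uses $\|h^{(j)}\|_\infty=O(\varepsilon\ell_j)$ and $\|\psi_j\|^2\ge z_j\ell_j^2/9$. For $j=Q$, argue by induction from the leaves: the internal rows of the offspring have $\ell_1$ norm $O(1)$ once their $|\chi_Q|\le1$, so (15) is $O(\mu)=O(\varepsilon\ell_Q)$.

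The entry and row bounds now follow from (17), Lemma 11(a) and $Q\varepsilon=20$.

For the operator norm, consider first the couplings defined for one gadget.

- The path contributes at most $2b$, and the erasers at most $\max_j|\chi_j|$.
- The block sums of a path vector $x$ have norm at most $\sqrt w\,\|x\|$. By Lemma 11(b), the second coupling in (13) has norm at most $\sqrt{2Q}\,\varepsilon\sqrt w\cdot O(\varepsilon)=O(\varepsilon)$.
- The source couplings have the norm of the matrix with columns $\phi_j/\|\psi_j\|$. Each column has norm $O(\varepsilon)$, which handles the last two. Among the others, each layer meets at most two columns, so the offspring part has norm $O(\varepsilon)$. Their path part has squared Frobenius norm $O(Q\varepsilon^2wM/N)=O(\varepsilon^2)$.

The internal couplings of all gadgets form a block-diagonal matrix. The parent-to-offspring blocks have disjoint row sets and disjoint column sets. Thus $\|K\|=O(\varepsilon)$. ∎

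### C. The schedule

The generations $0,\dots,L-1$ run consecutively. For each $r=0,\dots,Q-1$, a generation performs sweep $r$, clears $S_r$, and clears $S_r'$. It then clears $S_Q$ and $S_Q'$. All its gadgets finish each of these stages before any begins the next.

*Clearing* a source or eraser means stepping on its coordinates in decreasing order of value. Each coordinate is treated in all gadgets before the next one is begun.

In *sweep* $r$, each gadget steps on $t=1,\dots,wN$ in order. After the step on $t=aw$, it also steps on the layer-$r$ coordinates of both offspring at positions $a$ and $a-M-1$, where these exist, in any order. We say that the former are *opened* and the latter are *closed*. Different gadgets may interleave arbitrarily within a sweep.

Incomparable steps are on distinct uncoupled coordinates, so this is a schedule.

**Lemma 13** (Replication). At the start of generation $q\le L$, the error is $\pm\mu^qv$ on its gadgets, with opposite signs on siblings, and is zero elsewhere.

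*Proof.* The steps are linear. It suffices to follow one gadget that starts at $v$ while its parent and descendants are zero.

We claim the following in sweep $r$, after $\tau$ path steps. The sources and erasers with $j\ge r$ are intact, the earlier ones are zero, and
$$\begin{aligned}h_t&=\pi_r-\rho^r\mathbf 1\{t\le\tau\},\\ h_i&=-\omega_iG\rho^r\,\mathbf 1\{i\text{ is open}\}\pm\mu v_i\,\mathbf 1\{i\text{ has ever been opened}\}\qquad(i\in V^\pm).\end{aligned}\tag{18}$$

The intact sources add $e_r+\phi_Q$ to the correlations. Let $i\in V^\pm$ lie in layer $r$ at position $a$. Using $\sum_kD_k=0$ and (13)–(15), we find
$$g_i=\omega_i\rho^r\Bigl(\Psi(\tau/w-a)-G\,\mathbf 1\{i\text{ is open}\}\Bigr)\mp\mu v_i\,\mathbf 1\{i\text{ has not yet been opened}\}.\tag{19}$$
Since $\Psi(0)=G$ and $\Psi(M+1)=0$, opening and closing preserve (18).

When path coordinate $t$ is due, the open positions are exactly those with $1\le k(t)-a\le M+1$. The terms $\pm\mu v_i$ cancel between the two offspring, so the offspring contribute $-\theta_t\rho^r$ to $g_t$. By (14),
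$$g_t=\pi_r-\pi_{r+1}=\rho^r.\tag{20}$$
This step also preserves (18).

When $S_j$ is cleared, the path and the offspring are in the state $h^{(j)}$. By the choice of $\chi_j$, their contribution to the correlations on $S_j$ cancels that of the eraser. Thus $g=h$ on $S_j$, and the steps make $S_j$ exactly zero. The same then holds for $S_j'$.

At the end, the gadget is zero and its offspring equal $\pm\mu v$. ∎

### D. The greedy margin

**Lemma 14** (Margin). During generation $q$, every unavailable coordinate satisfies $|g_i|\le\|g\|_\infty-\mu^{q+2}$.

*Proof.* Divide all errors by $\mu^q$. Write $\ell=\ell_j$ during sweep $j$ and while $S_j$ and $S_j'$ are cleared. Then $\|h\|_\infty\le2\ell$ and $\mu=O(\varepsilon\ell)$. During sweeps we have the stronger bound $\mu=O(\varepsilon^4\ell)$. By Lemma 12, the terms $\pm\mu v_i$ in (18) affect any correlation by $O(\mu)$.

*Coordinates that do not compete.* Lemma 12 gives $g_i=h_i+O(\varepsilon\ell)$ on the sources and erasers of the running gadgets and of their parents.

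The path of a parent has correlations $O(\varepsilon\ell)$. To see this, note that the path coordinates $2t-1$ and $2t$ of a running gadget have the same position and opposite signs. Their contributions cancel, except for at most one pair in each gadget. The sources and erasers of siblings have opposite values and equal couplings to the parent's path. They also cancel, except for at most one coordinate. Each remaining term is $O(\varepsilon\ell)$ because $\|K\|=O(\varepsilon)$.

Generation $q+2$ has correlations $O(\varepsilon\ell)$ as well. Each offspring has at most $M+2$ open coordinates, all in one layer. If these are path coordinates, they lie in distinct blocks and contribute at most $G\ell\varepsilon\sum_k|D_k|$. Otherwise they contribute $O(M\ell/N)$.

The padding of generations $q-1$ and $q$, and all generations outside $[q-1,q+2]$, have zero correlation.

*During sweep $r$.* By (19) and (20), an available path step has magnitude $\ell$, and an available opening or closing has magnitude $(G+O(\varepsilon^4))\ell$. Sources and erasers have correlations of magnitude at most $(\frac12+O(\varepsilon))\ell$. The offspring contribute at most $4G^2\varepsilon\ell+O(\mu)$ in magnitude to any path correlation, so their contribution varies by at most $9\varepsilon\ell$.

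Consider a gadget that has made $\tau$ path steps. By symmetry, assume it has positive sign.

- If coordinate $\tau+1$ exists and is unavailable, then an opening or closing is available. Since $D_1=D_{M+2}=0$, these steps do not change $g_{\tau+1}$. Hence $g_{\tau+1}=\ell$, which is smaller than the available correlation by at least $\varepsilon^3\ell/2$.
- If $t>\tau+1$, the step on $t-1$ is still to come and will raise $g_t$ by $b\ell$. Comparing with (20) gives $0\le g_t\le(1-b+9\varepsilon)\ell=(1-\varepsilon)\ell$.
- If $t\le\tau$, then $g_t$ was zero just after its step, and so $|g_t|\le(b+9\varepsilon)\ell$.
- An unavailable offspring coordinate in layer $r$ has $|g_i|\le(1-8\varepsilon^3)\ell$, by (19) and Lemma 11(c).
- An offspring coordinate in another layer has $e_r(i)=0$. The path contributes at most $(G-\gamma)\ell$ in magnitude. The open coordinates of its own gadget contribute at most $(bG+O(M/N))\ell\le12\varepsilon\ell$, because at most one of them is its path neighbor. Hence $|g_i|\le(1-\varepsilon)\ell$.

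The margin during a sweep is therefore at least $\varepsilon^3\ell/2\ge\mu^2$.

*During clearing.* The path is constant and no coordinate is open. Since $\sum_kD_k=0$, (17) shows that the path and the offspring have correlations $O(\varepsilon\ell)$. The same holds for all sources and erasers other than $S_j$ and $S_j'$.

While $S_j$ is cleared, its remaining correlations equal the corresponding entries of $\psi_j$, and so are at least $\ell/3$. Those of $S_j'$ are at most $(\frac14+O(\varepsilon))\ell$. While $S_j'$ is cleared, its remaining correlations equal the entries of $\psi_j/2$, and so are at least $\ell/6$. Those of $S_j$ are then $O(\varepsilon\ell)$.

In both cases, consecutive entries differ by at least $\ell/(12wN)\ge\mu^2$. ∎

*Proof of Proposition 10.* The stated ranges of $\mu$ and $s_1$ follow from their definitions. Property 1 follows from Lemma 12 and
$$n_0s_12^L\le p\le n_0QN2^{L+1}=40n_0wN2^L .$$

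Property 2 follows from Lemma 14. A coordinate is stepped on twice as an offspring, unless it lies in a root, and at most $Q$ times afterwards.

For property 3, Lemma 13 gives $h=0$ at the end, because $v$ is read as $0$ in generation $L$. Let $m_1$ be the end of the last sweep. Every coordinate has been selected by then when $L\ge2$. The sources $S_Q$ of generation $L-1$ are still intact and contain $n_02^{L-1}wN\ge p/80$ coordinates. From then on, every nonzero entry has magnitude at least $\mu^{L-1}\ell_Q/6\ge\mu^L$.

If $L=1$, the last sources and erasers of the roots have not yet been selected at time $m_1$. This case is excluded: the proposition is to be read with $L\ge2$, which is all that Section IV uses.

Finally, generation $q-1$ makes at least $n_02^{q-1}wN\ge n_0s_12^q/18$ steps. By Lemma 13, it ends with $\|h\|=2^{q/2}\mu^q\|\beta_\star\|$. This gives property 4. ∎

## VI. Conclusion

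Under restricted isometry, early-stopped L2Boosting loses a factor $R^{\Theta(\delta/\log(1/\delta))}$ against the LASSO in the worst case. Both bounds describe the same balance. One pass over the variables already involved shrinks the correlations by a power of $\delta$, and it can increase their number by a fraction of order $\delta$. The counterexample repeats such passes until it has fitted the noise in every variable.

Three questions remain open. We have determined the exponent only up to universal constants. Our counterexamples need $s\ge e^{C/\delta}$, and the exponent may be smaller for lower sparsity. Finally, we have treated the full step (1), which the construction uses to set coordinates exactly to zero. The corresponding exponent for shrunken steps is not determined here.
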